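# AnInfoNCE: Identifiability from One Swap and One Subtraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rusak et al. (2025) proved that minimizers of AnInfoNCE, a contrastive loss with a trainable diagonal metric, recover the latent factors up to a block-orthogonal map and their concentration parameters up to order. Their proof characterizes the Bayes optima of a general contrastive problem, constructs an extension of an isometry, and compares two polar decompositions. We give a self-contained proof of about one page that needs none of these steps. Jensen's inequality and a swap of two samples show that minimizers preserve weighted distances. Subtracting two such distances shows that the map from true to learned latents is affine. The proof covers every finite number of negatives, adds no assumptions, and carries over to hard negatives and loss ensembles.

## 1 INTRODUCTION

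*Contrastive Learning (CL)* trains an encoder to tell a sample related to a given anchor, the *positive*, from unrelated samples, the *negatives*. Its standard objective is *InfoNCE* (van den Oord et al., 2018). Identifiability theory asks whether an optimal encoder must recover the latent variables behind the data. Zimmermann et al. (2021) showed that it must, in the limit of infinitely many negatives, when the latents are uniform on a sphere and the positive is an isotropic perturbation of the anchor.

Real augmentations disturb some latents more than others. Rusak et al. (2025) therefore gave each coordinate its own unknown concentration, and proposed a loss, *AnInfoNCE*, that learns these concentrations along with the encoder. Their main theorem (Thm. 3.1 there) says that both are identified. Its proof fills their Appxs. B and C.1 and is the only one we know of.

Much of that proof establishes more general facts than the theorem needs. The true parameters are an obvious candidate for the optimum, so we can compare with them directly. The latent space contains the points $\pm e_1,\dots,\pm e_d$, so we can read coordinates directly from distances. Our **contributions**:

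- We prove the theorem in full, from Jensen's inequality and elementary linear algebra (§3.2, Appx. A.1).
- We obtain the extensions to hard negatives (§3.3) and loss ensembles (§3.4) from the same argument.
- We compare the two proofs and resolve a point about the encoder's domain that the original passes over (§4).

## 2 BACKGROUND

**Optima of Contrastive Losses.** The best similarity function for InfoNCE is a log density ratio, up to an additive function of the anchor (van den Oord et al., 2018; Ma and Collins, 2018; Matthes et al., 2023). The usual derivation treats the position of the positive as a class label and computes its posterior. Our first step condenses the symmetry and convexity behind that derivation into one inequality. Convexity of the loss in the scores is well known; see, e.g., Shi et al. (2026, proof of Thm. E.1).

**From Distances to Linear Maps.** Zimmermann et al. (2021) deduce linearity from a Mazur–Ulam-type result for spheres. Zaliaduonis et al. (2026) reprove their isotropic, asymptotic theorem through a probabilistic Mazur–Ulam theorem. Matthes et al. (2023) allow finitely many negatives, but assume an open latent space and a known distance function. These results do not cover a sphere with a learned metric.

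Our second step uses a different, familiar device: subtract the equations belonging to finitely many reference points and solve the resulting linear system. This is how trilateration is linearized, and it is standard for exponential families and softmax models (Khemakhem et al., 2020; Roeder et al., 2021; Reizinger et al., 2025).

## 3 A SHORT ROUTE TO IDENTIFIABLE ANISOTROPIC CL

### 3.1 Setup and Intuition

Let $\mathcal Z=\mathbb S^{d-1}$ be the unit sphere in $\mathbb R^d$, with uniform probability measure $\sigma$, and write $\|v\|_A^2=v^\top Av$. Fix $M\ge1$. We denote the anchor latent by $z$, the positive by $w_0$, and the negatives by $w_1,\dots,w_M$. We call $w_0,\dots,w_M$ the *candidates*. The setting is that of Rusak et al. (2025).

**Assumption 1 (Anisotropic CL).** For the **data**:

*i)* The anchor $z$ has law $\sigma$, and the candidates are independent given $z$.

*ii)* Given $z$, the positive has $\sigma$-density $e^{-\|w_0-z\|_\Lambda^2}/C(z)$. Here $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with all $\lambda_i>0$, and $C(z)$ is the normalizer.

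*iii)* Given $z$, each negative has law $\sigma$.

*iv)* Latents are observed through a continuous bijection $g:\mathcal Z\to\mathcal X\subseteq\mathbb R^D$.

For the **model**:

*v)* The encoder $f$ ranges over continuous maps $\mathcal X\to\mathcal Z$, and $\hat\Lambda$ over positive definite diagonal matrices.

*vi)* With $h=f\circ g$, the objective is the AnInfoNCE loss

$$
\mathcal L(f,\hat\Lambda)=\mathbb E\left[-\ln\frac{e^{-\|h(w_0)-h(z)\|^2_{\hat\Lambda}}}{\sum_{j=0}^M e^{-\|h(w_j)-h(z)\|^2_{\hat\Lambda}}}\right].\tag{1}
$$

The loss sees $f$ only on $\mathcal X$. Prop. 4.1 covers the variant in which $f$ must be continuous on all of $\mathbb R^D$.

The proof follows a single quantity, the *distortion*

$$
\Delta(z,w)=\|w-z\|^2_\Lambda-\|h(w)-h(z)\|^2_{\hat\Lambda}.\tag{2}
$$

It vanishes at the true pair $(g^{-1},\Lambda)$. A distortion that favors one candidate over another helps when the first is the positive and hurts when the second is. To first order, the two effects cancel exactly, and convexity makes the remainder a cost.

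### 3.2 Identifiability of the Latents and Their Weights

**Theorem 3.1 (Rusak et al., 2025).** *Under Assumption 1, a pair $(f,\hat\Lambda)$ globally minimizes $\mathcal L$ if and only if*

$$
\hat\Lambda=P\Lambda P^\top\qquad\text{and}\qquad f(g(z))=POz\quad\text{for all }z\in\mathcal Z,\tag{3}
$$

*for some permutation matrix $P$ and some orthogonal matrix $O$ with $O_{ij}=0$ whenever $\lambda_i\ne\lambda_j$.*

Thus the weights are recovered up to order, and the encoder mixes only latents of equal weight. The original theorem is the "only if" direction. We display the permutation in $f\circ g$, which Rusak et al. record at the end of their proof. It cannot be dropped, because reordering the outputs of $f$ together with the entries of $\hat\Lambda$ leaves (1) unchanged.

*Proof Sketch (full proof in Appx. A.1).* Jensen's inequality bounds $\mathcal L(f,\hat\Lambda)-\mathcal L(g^{-1},\Lambda)$ below by a sum of integrals that are linear in $\Delta$. Each changes sign when the positive is swapped with a negative, so each is zero. The equality case gives $\Delta\equiv0$. In the difference $\Delta(z,-e_i)-\Delta(z,e_i)$, the quadratic terms cancel, which expresses $z_i$ as an affine function of $h(z)$. Comparing $z$ with $-z$ then yields (3).

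### 3.3 Extending the Proof to Hard Negatives

Hard negatives are drawn near the anchor. This multiplies the joint density by a factor that is symmetric in the candidates, so the swap still applies.

**Corollary 3.1 (Hard negatives. Proof in Appx. A.2).** *Modify Assumption 1 so that the positive and the negatives have conditional densities proportional to $e^{-\|w-z\|^2_{\Lambda^+}}$ and $e^{-\|w-z\|^2_{\Lambda^-}}$, respectively. Suppose that $\Lambda^\pm$ are diagonal and that $\Lambda=\Lambda^+-\Lambda^-$ is invertible. Let $\hat\Lambda$ range over any set of diagonal matrices containing $\Lambda$. Then every global minimizer has the form (3).*

Rusak et al. (2025, Appx. C.2) prove the case in which $\Lambda$ and $\hat\Lambda$ are positive definite. Since we take no matrix square roots, negative weights need no further argument.

### 3.4 Extending the Proof to Loss Ensembles

One encoder may also be trained on several kinds of positive pairs at once.

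**Corollary 3.2 (Ensembles; Rusak et al., 2025. Proof in Appx. A.3).** *Consider $K$ processes satisfying Assumption 1, with a common generator $g$, weights $\Lambda^{(r)}$, and losses $\mathcal L_r$. If $(f,\hat\Lambda^{(1)},\dots,\hat\Lambda^{(K)})$ globally minimizes $\sum_r\mathcal L_r(f,\hat\Lambda^{(r)})$, then each pair $(f,\hat\Lambda^{(r)})$ has the form (3) with respect to $\Lambda^{(r)}$.*

## 4 ANALYSIS

**The long stages of the original proof are not needed.** The table matches the two arguments stage by stage.

| Stage | Rusak et al. (2025) | Appx. A.1 |
|---|---|---|
| Lower bound on the loss | Auxiliary classification problem, lemma equating its loss with (1), entropy and KL decomposition | Eq. (4) |
| Equality case | Posterior of the positive's index, an offset $c(z)$ defined almost everywhere, its continuity, its removal | Equality in Jensen, evaluated at $w_0=z$ |
| $h$ is affine | Matrix square roots, recentering, polarization, construction of a linear extension, proof that it is well defined | Eq. (6) |
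| Weights are recovered | Uniqueness of the polar decomposition | Set $w=-z$ |

We keep three short ideas of Rusak et al.: evaluating at coinciding points, removing the translation with antipodal points, and reading the blocks from a commutation relation.

The original proof could be shortened on paper by citing the optimal-similarity theorem and an extension theorem for Euclidean isometries. That would move the work into the references. Our proof uses neither result. In exchange, it does not describe the optima among arbitrary measurable similarity functions, which Thm. 3.1 does not require.

**The encoder's domain matters for the existence of minimizers.** Rusak et al. declare $f$ continuous on all of $\mathbb R^D$, while their proof uses $f=g^{-1}$, which is defined only on $\mathcal X$. Assumption 1 follows their proof. The implication also holds under the literal reading, although it is then vacuous.

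**Proposition 4.1 (Encoders on the ambient space. Proof in Appx. B).** *Let $d\ge2$, and let $f$ range over continuous maps $\mathbb R^D\to\mathcal Z$. The infimum of $\mathcal L$ is still $\mathcal L(g^{-1},\Lambda)$, so any global minimizer satisfies (3). However, the infimum is not attained.*

Topological obstructions of this kind are known for autoencoders (de Haan and Falorsi, 2018). The case $d=1$ must be excluded here, since every continuous map $\mathbb R^D\to\{\pm1\}$ is constant. A continuous network followed by $\ell_2$-normalization fits Assumption 1 whenever its unnormalized output has no zero on $\mathcal X$.

## 5 CONCLUSION

The identifiability of AnInfoNCE follows from two cancellations. Swapping two candidates cancels the linear part of the excess loss, and subtracting two squared distances cancels their quadratic parts. Together they give a complete proof for any number of negatives, and the same proof handles hard negatives and ensembles.

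## A Identifiability Proofs

### A.1 Proof of Theorem 3.1

**Step 1: The minimizers are the pairs without distortion.** Since $\mathcal Z$ is compact, $g^{-1}$ is continuous, so $(g^{-1},\Lambda)$ is an admissible pair. Fix any admissible $(f,\hat\Lambda)$, and for $0\le j\le M$ put

$$
k_j=e^{-\|w_j-z\|_\Lambda^2},\qquad p_j=\frac{k_j}{k_0+\dots+k_M},\qquad \Delta_j=\Delta(z,w_j).
$$

The tuple $(z,w_0,\dots,w_M)$ has the positive continuous density $k_0/C(z)$ with respect to $\sigma^{\otimes(M+2)}$. All integrands below are continuous on the compact space $\mathcal Z^{M+2}$, hence integrable.

By (2), the $j$-th exponential in (1) equals $k_je^{\Delta_j}$. The integrand of (1) is therefore $-\ln p_0+\ln\sum_jp_je^{\Delta_j-\Delta_0}$, and for the true pair it is $-\ln p_0$. Jensen's inequality with weights $p_j$ gives

$$
\mathcal L(f,\hat\Lambda)-\mathcal L(g^{-1},\Lambda)
=\mathbb E\Big[\ln\sum_{j=0}^Mp_je^{\Delta_j-\Delta_0}\Big]
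\ \ge\ \mathbb E\Big[\sum_{j=0}^Mp_j(\Delta_j-\Delta_0)\Big]=0.\tag{4}
$$

The last equality holds term by term: in

$$
\mathbb E\big[p_j(\Delta_j-\Delta_0)\big]=\int\frac{k_0k_j\,(\Delta_j-\Delta_0)}{C(z)\,(k_0+\dots+k_M)}\,d\sigma^{\otimes(M+2)},
$$

swapping $w_0$ and $w_j$ preserves the measure and negates the integrand.

So the true pair is a minimizer, as is every pair with $\Delta\equiv0$. Conversely, at a minimizer, the gap in Jensen's inequality is a continuous nonnegative function with mean zero under a positive density, so it vanishes everywhere. Since $\ln$ is strictly concave and all $p_j>0$, this forces $\Delta(z,w_1)=\Delta(z,w_0)$ for all $z,w_0,w_1$. Taking $w_0=z$ gives $\Delta\equiv0$, that is,

$$
\|w-z\|_\Lambda^2=\|h(w)-h(z)\|_{\hat\Lambda}^2\qquad\text{for all }z,w\in\mathcal Z.\tag{5}
$$

**Step 2: The pairs without distortion are those in (3).** Assume (5), and let $e_i$ be the $i$-th standard basis vector. Subtract (5) at $w=e_i$ from (5) at $w=-e_i$:

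$$
4\lambda_iz_i=2\big(h(e_i)-h(-e_i)\big)^\top\hat\Lambda\,h(z)+\|h(-e_i)\|^2_{\hat\Lambda}-\|h(e_i)\|^2_{\hat\Lambda}.\tag{6}
$$

As $\lambda_i\ne0$, these $d$ equations say that $z=Bh(z)+b$ for a fixed $d\times d$ matrix $B$ and a fixed vector $b$. The sphere lies in no affine hyperplane, so $B$ is invertible. Hence $h(z)=Hz+c$, with $H=B^{-1}$ and $c=-Hb$.

Because $h$ takes values in the sphere,

$$
0=\|h(z)\|^2-\|h(-z)\|^2=4c^\top Hz\qquad\text{for all }z\in\mathcal Z.
$$

Since $H$ is invertible, $c=0$. Thus $H$ maps unit vectors to unit vectors and is orthogonal. Setting $w=-z$ in (5) gives $z^\top\Lambda z=z^\top H^\top\hat\Lambda Hz$ on $\mathcal Z$. Both matrices are symmetric, so

$$
H^\top\hat\Lambda H=\Lambda.\tag{7}
$$

The diagonal matrices $\hat\Lambda$ and $\Lambda$ are therefore similar, so $\hat\Lambda=P\Lambda P^\top$ for a permutation matrix $P$. For the orthogonal matrix $O=P^\top H$, Eq. (7) reads $\Lambda O=O\Lambda$, or $(\lambda_i-\lambda_j)O_{ij}=0$. This is (3).

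Conversely, (3) gives (7) with $H=PO$, and hence (5). ∎

### A.2 Proof of Corollary 3.1

Define $k_j$ and $\Delta$ using $\Lambda=\Lambda^+-\Lambda^-$, and let $C^\pm(z)$ be the normalizers of the two conditionals. The joint density is now

$$
k_0\cdot\frac{\prod_{j=0}^Me^{-\|w_j-z\|^2_{\Lambda^-}}}{C^+(z)\,C^-(z)^M}.
$$

The second factor is positive, continuous, and symmetric in $w_0,\dots,w_M$. These are the only properties of $1/C(z)$ used in Step 1, and $(g^{-1},\Lambda)$ is admissible by hypothesis. So every minimizer satisfies (5). Step 2 needs $\lambda_i\ne0$ but no sign condition on either matrix, and it gives (3). ∎

### A.3 Proof of Corollary 3.2

We argue as Rusak et al. do. By (4), the choice $f=g^{-1}$, $\hat\Lambda^{(r)}=\Lambda^{(r)}$ minimizes all summands at once. Every minimizer of the sum therefore minimizes each summand, and Thm. 3.1 applies to each. ∎

## B Encoders on the Ambient Space

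This appendix is not used in Appx. A. It relies on two classical facts.

- *Tietze's extension theorem:* a continuous real function on a closed subset of $\mathbb R^D$ extends continuously to $\mathbb R^D$.
- *The no-retraction theorem:* no continuous map from the closed unit ball of $\mathbb R^d$ to $\mathbb S^{d-1}$ is the identity on $\mathbb S^{d-1}$. We need this only for non-attainment.

*Proof of Prop. 4.1.* Restricting an encoder to $\mathcal X$ does not change its loss, so (4) bounds the infimum below by $\mathcal L(g^{-1},\Lambda)$.

To approach this value, extend $g^{-1}$ coordinatewise from the compact set $\mathcal X$ to a continuous map $F:\mathbb R^D\to\mathbb R^d$. Define continuous maps $\rho_n:\mathbb R^d\to\mathcal Z$ by

$$
\rho_n(y)=\frac{(2t,\ \|t\|^2-1)}{\|t\|^2+1},\qquad t=\frac{(y_1,\dots,y_{d-1})}{\max\{1-y_d,\ 1/n\}}.
$$

For $y\in\mathcal Z$ with $y_d\le1-1/n$, this is stereographic projection followed by its inverse, so $\rho_n(y)=y$. Since $d\ge2$, almost surely none of $z,w_0,\dots,w_M$ equals $e_d$. The integrand of $\mathcal L(\rho_n\circ F,\Lambda)$ thus converges almost surely to that of $\mathcal L(g^{-1},\Lambda)$. It lies between $0$ and $\ln(M+1)+4\max_i\lambda_i$, so the losses converge by dominated convergence. Hence any minimizer on $\mathbb R^D$ restricts to a minimizer on $\mathcal X$, and Thm. 3.1 gives (3).

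Finally, suppose such a minimizer existed, with $f\circ g=H$ orthogonal. The map $sz\mapsto H^\top f(s\,g(z))$, for $s\in[0,1]$ and $z\in\mathcal Z$, is well defined on the closed unit ball. It is continuous, including at the origin because $g$ is bounded. It takes values in $\mathcal Z$ and is the identity on $\mathcal Z$, contradicting the no-retraction theorem. ∎
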